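\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\mathbb{E}^\flat}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Probb}[1]{\mathbb{P}^\flat\left\{#1\right\}}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\infnorm}[1]{\left\|#1\right\|_\infty}
\newcommand{\dotprod}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\C}{\mathrm{C}}
\newcommand{\ftrue}{\mathsf{f}^*}
\newcommand{\frho}{\mathsf{f}^*_\rho}
\newcommand{\fp}{\hat{\mathsf{f}}_p}
\newcommand{\fpb}{\hat{\mathsf{f}}_p^\flat}
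\newcommand{\fbar}{\bar{\mathsf{f}}}
\newcommand{\fbarb}{\bar{\mathsf{f}}^\flat}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DP}{\Delta\mathbb{P}}

\title{A short proof of bootstrap validity\\ for distributed regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer regression averages estimators fitted on $P$ disjoint parts of a sample.
Avanesov (2021) showed that resampling these local estimators reproduces the joint distribution of the errors at $T$ prediction points, uniformly over rectangles.
That proof invokes a high-dimensional central limit theorem twice, a Gaussian comparison theorem and Nazarov's inequality.
We give a short proof in which no Gaussian vector appears and the only cited tool is Hoeffding's inequality.
The real summands are exchanged for the bootstrap ones one at a time, and each exchange is compensated by a small deterministic translation of the test function.
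The argument also improves the rate of the theorem from $P^{-1/6}$ to $P^{-1/4}$ and removes both its growth condition on $P$ and its dependence on the size of the regression function.
\end{abstract}

\section{Introduction}

Let $(y_i,X_i)$, $i\le N$, be i.i.d.\ observations from the regression model
\[
y_i=f^*(X_i)+\varepsilon_i,\qquad \E[\varepsilon_i\mid X_i]=0,
\]
and fix prediction points $\tilde X_1,\dots,\tilde X_T$. The object of inference is the vector
\[
\ftrue\coloneqq\brac{f^*(\tilde X_1),\dots,f^*(\tilde X_T)}^\top,
\]
all of whose coordinates are to be covered at once.

When $N$ is large, one can fit a base algorithm on $P$ disjoint parts of the sample and average the results \citep{Zhang2015}.
\citet{Avanesov2021} proposed to calibrate confidence bands for this average by resampling the $P$ local estimators.
The main result of that paper, its Theorem~1, bounds the distance between the real and the bootstrap distributions by a term of order $P^{-1/6}$, up to logarithms, plus a bias term.
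The proof applies the central limit theorem of \citet{CCK2017} to each of the two averages, links the two Gaussian limits by a comparison theorem \citep{CCK2015}, and removes the bias by the inequality of \citet{Nazarov2003}.
Most of the difficulty lies in these three cited results.

Other routes to such bounds are known.
\citet{DengZhang2020} compare a sum with its bootstrap version directly, using the method of \citet{Lindeberg1922} and the approximate equality of three moments. They obtain anti-concentration from an auxiliary bootstrap with a Gaussian component.
\citet{CCKK2022} reach the rate $P^{-1/4}$ by iterating a randomized Lindeberg argument. The iteration controls the probability that a partly exchanged sum lies near the boundary of the rectangle.
Longer arguments now give Gaussian approximation for arbitrary covariance at the rates $P^{-1/3}$ \citep{GaoZhang2026} and $P^{-1/2}$ \citep{LopesMasini2026,CCKK2026,HeCheng2026}, up to logarithms.

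The closest work to ours is \citet{CCKK2026}.
It smooths rectangles by the multinomial logistic function, which was used for this purpose by \citet{McFadden1989} and \citet{GaoZhang2026}, and it includes a self-contained proof of a $P^{-1/4}$ Gaussian approximation by Slepian interpolation.
Like \citet{AronowLopatto2026} and \citet{HeCheng2026}, it also bounds boundary probabilities for non-Gaussian sums directly.
To pass from a Gaussian approximation to the bootstrap theorem, however, one still applies it twice and then compares two Gaussian laws.

Our contribution is a proof which needs no intermediate distribution and no recursion.
We borrow the direct comparison and the logistic function from the works above and add one observation: for this function, the error of a Lindeberg exchange is dominated at every point by the effect of a small constant translation.
The partly exchanged sums then require no estimates at all.
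Anti-concentration is used once, for the real sum, and we derive it in a few lines from the same function.
The rate $P^{-1/4}$ improves on \citet{Avanesov2021}, but it is not new for the empirical bootstrap \citep{CCKK2022}.

\section{The method}

We recall the procedure of \citet{Avanesov2021}.
The sample is divided, independently of the data, into $P$ parts of equal size $S=N/P$.
A base algorithm $\mathcal A_\rho$ with hyperparameter $\rho$ is run separately on each part and returns functions $\hat f_1,\dots,\hat f_P$. Put
\[
\fp\coloneqq\brac{\hat f_p(\tilde X_1),\dots,\hat f_p(\tilde X_T)}^\top,\qquad
\frho\coloneqq\E\,\fp,\qquad
\fbar\coloneqq\frac1P\sum_{p=1}^P\fp .
\]
The vectors $\fp$ are i.i.d.
Given the data, let $\hat{\mathsf f}_1^\flat,\dots,\hat{\mathsf f}_P^\flat$ be drawn from them uniformly with replacement, and let $\fbarb$ be the average of the draws.
We write $\mathbb P^\flat$ and $\Eb$ for probability and expectation given the data.
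The bands are computed from the distribution of $\fbarb-\fbar$, so the quantity to be bounded is
\[
\DP\coloneqq\sup_{l,u\in\R^T}\abs{\Prob{l<\fbar-\ftrue<u}-\Probb{l<\fbarb-\fbar<u}},
\]
where an inequality between vectors is required to hold in every coordinate.

\section{Theoretical analysis}

For a vector or a tensor, $\infnorm{\cdot}$ is the largest absolute value of an entry and $\|\cdot\|_1$ is the sum of these absolute values.
The tensor $v^{\otimes k}$ has entries $v_{j_1}\cdots v_{j_k}$, and $\nabla^k h$ is the tensor of partial derivatives of $h$ of order $k$.
A scalar added to a vector is added to each coordinate.
The letter $\C$ denotes a positive absolute constant which may change between occurrences. Throughout,
\[
P\ge2,\qquad D\coloneqq 2T,\qquad L\coloneqq\log(DP).
\]

\subsection{General theory}

The three assumptions are those of \citet{Avanesov2021}. We need them only at the sample size $S$, and we abbreviate the quantities $\V_\rho(S)$, $\B_\rho$ and $\sigma_\rho(S)$ of that paper to $\V$, $\B$ and $\sigma$.

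\begin{assumption}[Variance control]\label{ass:var}
For every $\kappa>0$,
\[
\Prob{\|\fp-\frho\|_\infty\ge(1+\kappa)\V}\le e^{-\kappa}.
\]
\end{assumption}

\begin{assumption}[Bias control]\label{ass:bias}
$\|\ftrue-\frho\|_\infty\le\B$.
\end{assumption}

\begin{assumption}\label{ass:low}
Every coordinate of $\fp$ has standard deviation at least $\sigma>0$.
\end{assumption}

With $\G\coloneqq\V/\sigma$, the result reads as follows.

\begin{theorem}\label{thm}
Under Assumptions \ref{ass:var}--\ref{ass:low}, with probability at least $1-P^{-10}$,
\begin{equation}\label{main}
\DP\le\C\sqrt{\log(2T)}\brac{\frac{\G L^{3/4}\log P}{P^{1/4}}+\frac{\sqrt P\,\B}{\sigma}}.
\end{equation}
The same bound holds for $\E\,\DP$.
\end{theorem}

Here is the idea. Put $\tau=(L/P)^{1/4}$.
After truncation and rescaling, the real and the bootstrap fluctuations become sums $W=\sum_pU_p$ and $W^\flat=\sum_pU_p^\flat$ of i.i.d.\ vectors bounded by $\tau$, and rectangles become orthants.
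By Hoeffding's inequality, the first three moments of $U_1$ and $U_1^\flat$ agree up to $\C\tau^4$.
We replace the indicator of the negative orthant by $h(x)=(1+\sum_je^{x_j})^{-1}$.
Exchanging one summand changes the expectation of $h$ by at most $\C\tau^4$.
These errors add up to $\C P\tau^4=\C L$, which is useless as a bound on a probability.

However, every derivative of $h$ is dominated by its slope along $(1,\dots,1)$. We can therefore move the error inside the argument:
\begin{equation}\label{step1}
\E h(x+U_1)\le\Eb h(x+U_1^\flat-\C\tau^4)\quad\text{for all }x.
\end{equation}
This inequality has no remainder, and applying it $P$ times gives
\begin{equation}\label{step2}
\E h(x+W)\le\Eb h(x+W^\flat-\C L).
\end{equation}
The same holds with the two sums interchanged.
As a translation, $\C L$ is harmless, since replacing the indicator by $h$ already costs a translation by $L$. The bias is one more translation.
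It remains to show that translations matter little:
\begin{equation}\label{step3}
\E h(x+W-a)-\E h(x+W+a)\le\C a\sqrt{\frac{\log D}{Ps^2}}\quad\text{for }a\ge0,
\end{equation}
where $s^2$ is the variance of each coordinate of $U_1$.
Appendix~\ref{sec:proof} contains the full argument.

\begin{remark}
Perturbing a test function to obtain a one-sided inequality is a familiar device in the analysis of monotone approximation schemes \citep{BarlesSouganidis1991}.
For rectangles, \citet{HeCheng2026} absorb part of the Taylor error by an implicitly defined entropy correction, which moves the faces by amounts depending on the point.
The constant translation in \eqref{step1} is a cruder device of the same kind. We do not know of an earlier use of it for the bootstrap.

Inequality \eqref{step3} is known in substance. See Lemma~3.1 of \citet{HeCheng2026}, which builds on \citet{AronowLopatto2026} and \citet{CCKK2026}, and, for random signs, \citet{Kane2014} and \citet{OST2019}.
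Our proof of it is a leave-one-out counterpart of the Gaussian integration by parts in Theorem~1 of \citet{ChernozhukovKoike2026}, in the manner of the concentration inequality approach to Stein's method \citep[Chapter~3]{CGS2011}.
\end{remark}

\subsection{The original bound as a consequence}

Assumption~\ref{ass:var} says that $\|\fp-\frho\|_\infty/\V$ is stochastically dominated by one plus a standard exponential variable. Hence
\begin{equation}\label{moments}
\E\|\fp-\frho\|_\infty^2\le5\V^2,\qquad \E\|\fp-\frho\|_\infty^4\le65\V^4,\qquad \G\ge5^{-1/2},
\end{equation}
where the last inequality follows from the first and Assumption~\ref{ass:low}.
We can now recover Theorem~1 of \citet{Avanesov2021}. Its additional condition $\G\log(TP)\log^2P\le P/8$ is not needed.

\begin{corollary}\label{cor}
Under Assumptions \ref{ass:var}--\ref{ass:low}, with probability at least $1-P^{-10}$, and also in expectation,
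\begin{equation}\label{orig}
\begin{split}
\DP\le{}&\C P^{-1/6}\brac{\G+\infnorm{f^*}^{2/3}}\log^{7/6}(TP)\log(P)\brac{\sqrt[3]{\log T}+1}\\
&+\frac{\C\sqrt P\,\B\brac{\sqrt{\log T}+1}}{\sigma}.
\end{split}
\end{equation}
\end{corollary}

\begin{proof}
We have $L\le2\log(TP)$ and $\sqrt{\log(2T)}\le\sqrt{\log T}+1$.
If $L>P$, then by \eqref{moments} the right side of \eqref{orig} exceeds one for a suitable $\C$. If $L\le P$, then
\[
\sqrt{\log(2T)}\,L^{3/4}P^{-1/4}\le L\,(L/P)^{1/4}\le L\,(L/P)^{1/6}=L^{7/6}P^{-1/6},
\]
so \eqref{main} implies \eqref{orig}.
\end{proof}

\begin{remark}
The quantity $\DP$ depends on the data.
The statement in \citet{Avanesov2021} does not mention an exceptional event, but its proof works outside one of probability $O(1/P)$.
Such an event cannot be avoided.
Take $T=1$, $f^*=0$, symmetric $\pm1$ noise, and the algorithm that returns its first response as a constant function. The assumptions hold with $\V=\sigma=1$ and $\B=0$.
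With probability $2^{1-P}$ all local estimators coincide. Then $\fbarb-\fbar=0$, while $\Prob{\fbar=0}\le1/2$, so $\DP\ge1/2$.
The same example shows that $P=1$ must be excluded.
\end{remark}

\appendix

\section{Proof of Theorem 1}\label{sec:proof}

For $x\in\R^D$ define
\[
h(x)\coloneqq\frac1{1+\sum_je^{x_j}},\qquad q_j(x)\coloneqq e^{x_j}h(x),\qquad w_j\coloneqq-\partial_jh=hq_j,\qquad w\coloneqq\sum_jw_j .
\]
Thus $\sum_jq_j=1-h$ and $w=h(1-h)$. The function $h$ decreases in every coordinate, and for a scalar $a$
\begin{equation}\label{slope}
h(x-a)-h(x)=\int_0^aw(x-\theta)\,d\theta .
\end{equation}
We need three further properties of these functions.

\begin{lemma}\label{lem:h}
For all $x,v\in\R^D$,
\begin{gather}
h(x+L)-P^{-1}\le\ind{x<0}\le h(x-L)+P^{-1},\label{sandwich}\\
e^{-3\infnorm v}w_j(x)\le w_j(x+v)\le e^{3\infnorm v}w_j(x),\quad\text{and likewise for }w,\label{stable}\\
\|\nabla^kh(x)\|_1\le\C w(x),\qquad k=1,2,3,4.\label{deriv}
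\end{gather}
\end{lemma}

\begin{proof}
If $x<0$, then $1-h(x-L)\le De^{-L}=P^{-1}$. Otherwise some $x_j\ge0$, and $h(x+L)\le e^{-L}\le P^{-1}$. Since $0<h<1$, this proves \eqref{sandwich}.

For \eqref{stable}, write $w_j=e^{x_j}\cdot h\cdot h$. Passing from $x$ to $x+v$ changes the logarithm of each factor by at most $\infnorm v$.

By the chain rule, $\partial_{j_1}\cdots\partial_{j_k}h$ is a sum over the partitions of $\{1,\dots,k\}$, of which there are at most $15$.
A partition into $r$ blocks contributes $(-1)^rr!\,h\,q_{i_1}\cdots q_{i_r}$ if the indices $j_1,\dots,j_k$ are constant on the blocks, with values $i_1,\dots,i_r$, and zero otherwise.
The absolute values of these contributions, summed over $j_1,\dots,j_k$, give $r!\,h(1-h)^r\le24w$. This proves \eqref{deriv}.
\end{proof}

The next lemma gives \eqref{step1} and \eqref{step2}. It makes no assumption on the variances.

\begin{lemma}\label{lem:swap}
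Let $U$ and $U'$ be random vectors in $\R^D$ with $\infnorm U,\infnorm{U'}\le\tau\le1$ and
\[
\infnorm{\E\,U^{\otimes k}-\E\,(U')^{\otimes k}}\le\delta,\qquad k=1,2,3.
\]
Let $W$ and $W'$ be sums of $P$ independent copies of $U$ and of $U'$, respectively.
Then, with $\eta=\C(\delta+\tau^4)$,
\[
\E h(x+W)\le\E h(x+W'-P\eta)\quad\text{for all }x\in\R^D.
\]
\end{lemma}

\begin{proof}
Expand $h$ at $x$ to the third order. By \eqref{deriv}, the expectations of the two Taylor polynomials differ by at most $\C\delta w(x)$. By \eqref{deriv} and \eqref{stable}, each remainder is at most $\C\tau^4w(x)$ in absolute value. So, for an absolute constant $\C_1$,
\[
\E h(x+U)-\E h(x+U')\le\C_1(\delta+\tau^4)\,w(x).
\]
Set $\eta\coloneqq e^9\C_1(\delta+\tau^4)$. If $\eta\le2$, then \eqref{slope} and \eqref{stable} give
\[
\E h(x+U'-\eta)-\E h(x+U')=\int_0^\eta\E w(x+U'-\theta)\,d\theta\ge e^{-9}\eta\,w(x).
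\]
Comparing the two displays, we obtain
\begin{equation}\label{onestep}
\E h(x+U)\le\E h(x+U'-\eta)\quad\text{for all }x\in\R^D.
\end{equation}
If $\eta>2$, then \eqref{onestep} holds by monotonicity, because $U'-\eta\le-1\le U$.

Now take all the copies independent and replace $U_p$ by $U'_p-\eta$ for $p=1,\dots,P$ in turn.
By \eqref{onestep}, applied conditionally on the other summands, no replacement decreases the expectation of $h$.
\end{proof}

In view of \eqref{slope}, inequality \eqref{step3} follows from a bound on the mean of $w$.

\begin{lemma}\label{lem:anti}
Let $U_1,\dots,U_P$ be i.i.d.\ centered vectors in $\R^D$ with $\infnorm{U_p}\le1$, all of whose coordinates have variance $s^2>0$. Let $W\coloneqq\sum_pU_p$. Then for all $x\in\R^D$
\[
\E w(x+W)\le\C\lambda,\qquad\text{where }\lambda\coloneqq\sqrt{\frac{\log(2D)}{Ps^2}}.
\]
\end{lemma}

\begin{proof}
Since $w\le1$, we may assume $\lambda\le1$. Write $q=(q_1,\dots,q_D)$.
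The identity $\partial_kq_j=q_j(\ind{j=k}-q_k)$ and the Cauchy--Schwarz inequality give, for $z,v\in\R^D$,
\[
\frac d{d\theta}\dotprod v{q(z+\theta v)}
=\sum_jq_jv_j^2-\Big(\sum_jq_jv_j\Big)^2
\ge\Big(1-\sum_jq_j\Big)\sum_jq_jv_j^2
=\sum_jw_jv_j^2,
\]
with all functions evaluated at $z+\theta v$. For $\infnorm v\le1$, integration over $\theta\in[0,1]$ and \eqref{stable} yield
\[
\dotprod v{q(z+v)}\ge\dotprod v{q(z)}+e^{-3}\sum_jw_j(z)v_j^2 .
\]
Take $v=U_1$ and $z=x+W-U_1$. These are independent and $U_1$ is centered, so
\[
\E\dotprod{U_1}{q(x+W)}\ge e^{-3}s^2\,\E w(x+W-U_1)\ge e^{-6}s^2\,\E w(x+W).
\]
The same holds for each $U_p$. Summing over $p$ and using $\|q\|_1\le1$, we get
\begin{equation}\label{width}
e^{-6}Ps^2\,\E w(x+W)\le\E\dotprod W{q(x+W)}\le\E\infnorm W .
\end{equation}
Finally, $e^y\le1+y+y^2$ for $\abs y\le1$, so each coordinate of $W$ satisfies $\E e^{\pm\lambda W_j}\le e^{Ps^2\lambda^2}$. By Jensen's inequality,
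\[
\lambda\,\E\infnorm W\le\log\sum_j\E\brac{e^{\lambda W_j}+e^{-\lambda W_j}}\le\log(2D)+Ps^2\lambda^2=2Ps^2\lambda^2 .
\]
Substituting this into \eqref{width} proves the claim.
\end{proof}

It remains to apply the last two lemmas to the local estimators.

\begin{proof}[Proof of Theorem \ref{thm}]
We may assume $L\le P$ and $\G\le P$. Otherwise, as $L\ge1$ and $\G\ge5^{-1/2}$, the right side of \eqref{main} exceeds one for a suitable $\C$. Put
\[
\tau\coloneqq(L/P)^{1/4}\le1,\qquad M\coloneqq(1+20\log P)\V,\qquad s\coloneqq\frac{\tau\sigma}{8M}.
\]

\emph{Truncation and rescaling.}
Let $\xi_p\coloneqq\fp-\frho$ and $\xi'_p\coloneqq\xi_p\ind{\infnorm{\xi_p}<M}$.
By Assumption~\ref{ass:var}, the event $\Omega_1\coloneqq\{\xi'_p=\xi_p\text{ for all }p\}$ has probability at least $1-P^{-19}$.
By the Cauchy--Schwarz inequality, \eqref{moments} and $\V\le P\sigma$,
\[
\brac{\E\|\xi_p-\xi'_p\|_\infty^2}^{1/2}\le65^{1/4}\,\V P^{-5}\le\sigma/P .
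\]
Hence the mean $m\coloneqq\E\xi'_p$ satisfies $\infnorm m\le\sigma/P$, and the standard deviation $\sigma_t$ of the $t$-th coordinate of $\xi'_p$ is at least $\sigma-\sigma/P\ge\sigma/2$.
Define a linear map $A:\R^T\to\R^D$ by
\[
Az\coloneqq s\brac{\frac{z_1}{\sigma_1},\dots,\frac{z_T}{\sigma_T},-\frac{z_1}{\sigma_1},\dots,-\frac{z_T}{\sigma_T}},
\qquad\text{so that }\infnorm{Az}\le\frac{2s}\sigma\infnorm z .
\]
For any $l,u\in\R^T$ there is $x\in\R^D$ such that $l<z<u$ is equivalent to $x+P\,Az<0$. Put
\[
U_p\coloneqq A(\xi'_p-m),\qquad U_p^\flat\coloneqq A(\fpb-\fbar),\qquad W\coloneqq\sum_pU_p,\qquad W^\flat\coloneqq\sum_pU_p^\flat .
\]
The $U_p$ are i.i.d.\ and centered, their coordinates have variance $s^2$, and $\infnorm{U_p}\le4sM/\sigma=\tau/2$.
We have $P\,A(\fbarb-\fbar)=W^\flat$. On $\Omega_1$ we also have $P\,A(\fbar-\ftrue)=W+b$, where by Assumption~\ref{ass:bias} the deterministic vector $b\coloneqq P\,A(m+\frho-\ftrue)$ satisfies
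\[
\infnorm b\le2s\brac{1+P\B/\sigma}.
\]
Consequently
\begin{equation}\label{reduced}
\DP\le P^{-19}+\sup_{x\in\R^D}\abs{\Prob{x+b+W<0}-\Probb{x+W^\flat<0}}.
\end{equation}

\emph{Moments.}
Let $\Omega_2$ be the event that
\[
\Big\|\frac1P\sum_pU_p^{\otimes k}-\E\,U_1^{\otimes k}\Big\|_\infty\le6\tau^{k+2},\qquad k=1,2,3.
\]
Apply Hoeffding's inequality (Lemma~\ref{lem:hoeffding}) to each of the at most $3D^3$ entries, with $K=\tau^k$ and $\epsilon=6\tau^2$.
It shows that $\Omega_2$ fails with probability at most $6D^3e^{-18L}\le P^{-18}$.
So $\Omega_1\cap\Omega_2$ has probability at least $1-P^{-10}$.

From now on, fix the bootstrap measure $\mathbb P^\flat$ given by data in $\Omega_1\cap\Omega_2$. The symbols $\mathbb P$ and $\E$ still refer to the unconditional law.
Under $\mathbb P^\flat$, the $U_p^\flat$ are independent uniform draws from $U_1-\bar U,\dots,U_P-\bar U$, where $\bar U\coloneqq W/P$. In particular, they are centered and bounded by $\tau$.
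The case $k=1$ gives $\|\bar U\|_\infty\le6\tau^3$, so subtracting $\bar U$ changes a product of $k$ coordinates of $U_p$ by at most $k\tau^{k-1}\cdot6\tau^3$. Therefore
\[
\infnorm{\Eb(U_1^\flat)^{\otimes k}-\E\,U_1^{\otimes k}}\le6(k+1)\tau^{k+2}\le24\tau^4,\qquad k=2,3,
\]
while both first moments vanish.
Thus Lemma~\ref{lem:swap} applies to the law of $U_1$ and the bootstrap law of $U_1^\flat$, in either order, with $P\eta\le\C P\tau^4=\C L$.

\emph{Conclusion.}
Let $F(x)\coloneqq\E h(x+W)$ and $a\coloneqq L+P\eta+\infnorm b$.
By \eqref{sandwich}, Lemma~\ref{lem:swap} and the monotonicity of $h$,
\begin{align*}
\Probb{x+W^\flat<0}&\le\Eb h(x+W^\flat-L)+P^{-1}\le F(x-a)+P^{-1},\\
\Probb{x+W^\flat<0}&\ge\Eb h(x+W^\flat+L)-P^{-1}\ge F(x+a)-P^{-1}.
\end{align*}
By \eqref{sandwich} and monotonicity alone, $\Prob{x+b+W<0}$ lies between the same two bounds.
By \eqref{slope} and Lemma~\ref{lem:anti},
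\[
F(x-a)-F(x+a)=\int_{-a}^a\E w(x+W-\theta)\,d\theta\le\C\sqrt{\log(2T)}\,\frac a{s\sqrt P}.
\]
Inserting this and the bounds on $P\eta$ and $\infnorm b$ into \eqref{reduced} gives
\[
\DP\le\frac3P+\C\sqrt{\log(2T)}\brac{\frac L{s\sqrt P}+\frac1{\sqrt P}+\frac{\sqrt P\,\B}\sigma}.
\]
Here $L/(s\sqrt P)=8\,\G(1+20\log P)L^{3/4}P^{-1/4}$.
Since $\G\ge5^{-1/2}$, this term absorbs $3/P$ and $1/\sqrt P$, which proves \eqref{main}.
As $\DP\le1$, the exceptional event adds at most $P^{-10}$ to $\E\,\DP$, and this is absorbed in the same way.
\end{proof}

\section{Tools}

Apart from calculus and the inequalities of Jensen and Cauchy--Schwarz, the proof uses only the following result.

\begin{lemma}[{\citealp[Theorem~2]{Hoeffding1963}}]\label{lem:hoeffding}
If $Y_1,\dots,Y_P$ are independent random variables with values in $[-K,K]$, then for every $\epsilon>0$
\[
\Prob{\Big|\frac1P\sum_{p=1}^P(Y_p-\E Y_p)\Big|>K\epsilon}\le2e^{-P\epsilon^2/2}.
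\]
\end{lemma}

\end{document}
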